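# How Much Independence Does Falsification Need? Sharp Limits for Multi-Environment Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal identification strategies can be partly falsified from multi-environment data when causal mechanisms vary independently. Karlsson et al. [2023] state this assumption as pairwise independence, but derive their constraints under mutual independence. We ask how much independence is needed. For every DAG with unrestricted hidden variables, and every choice of sets of mechanisms assumed to be mutually independent, we prove a dichotomy decided by a simple graphical procedure. Either the assumption implies one explicit, nontrivial inequality on two observations per environment, or it has no observable consequence at all. In back-door, front-door and instrumental variable graphs with $\ell$ hidden confounders, $t$-wise independence has consequences exactly when $t\ge\ell+2$. In particular, with finite observed variables and only pairwise independence, no valid test of the back-door or front-door criterion has power above its level. Bounding the confounder restores some power. For binary front-door and instrumental variable models with an $r$-state confounder and a fixed environment size of at least two, $\Theta(r)$ environments are necessary and sufficient to detect the most favourable alternative that is compatible with the graph in every environment.

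## 1 Introduction

Data from many hospitals, schools or studies can refute causal assumptions that a single dataset cannot. If every causal mechanism is redrawn independently in each environment, two observations from the same environment satisfy conditional independences that reveal more about the causal graph [Guo et al., 2022, Karlsson and Krijthe, 2023]. Karlsson et al. [2023] used these "twin" constraints to falsify parts of the back-door, front-door and instrumental variable criteria.

The price is the independence assumption, so a natural way to improve these results is to ask for less of it. Assumption 3 of Karlsson et al. [2023] requires only *pairwise* independent mechanisms, as does Assumption 4 of Karlsson and Krijthe [2023]. However, the factorization from which the constraints are derived makes the mechanisms *mutually* independent. The pairwise version is easier to defend, since one need only argue that no two mechanisms change together. We ask whether the twin tests, or any other tests, survive under this or intermediate assumptions.

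We make three contributions.

1. **A dichotomy for all graphs (Theorem 1).** With unrestricted hidden variables, we determine exactly when independence within given sets of mechanisms has an observable consequence. Whenever it has one, the same inequality on two observations per environment witnesses it. For the three identification strategies, pairwise independence can be empty, and so can any fixed order of independence if the number of confounders is unknown.
2. **The order needed by each twin constraint (Theorem 2).** Among assumptions of this form, a d-separation in the hierarchical graph is guaranteed only by mutual independence of all its ancestral mechanisms.
3. **A sharp lower bound for bounded confounders (Theorem 3).** In the binary front-door and instrumental variable models, pairwise independence has consequences if the confounder has at most $r$ states. At a fixed environment size, exploiting them takes order $r$ environments.

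None of this contradicts the published constraints under mutual independence. It shows how far that assumption can be weakened.

## 2 Related Works

Twin constraints originate with Guo et al. [2022], and Karlsson and Krijthe [2023] extended them to hidden confounding. The closest earlier analysis is Section 4.1 of the latter paper, which finds that dependence between a pair of mechanisms usually causes false rejections by their test. We allow every pair to be independent, and our impossibility results cover all tests. Later methods detect confounding or selection through dependence between mechanism changes [Mameche et al., 2024, Karlsson and Krijthe, 2025, Nanavati et al., 2026]. To our knowledge, the order of independence needed for falsification has not been determined.

Steudel and Ay [2015] showed that strong dependence among observed variables requires a common ancestor. Our inequality applies this idea to mechanisms. Under mutual independence, our criterion reduces to a common-ancestor condition of their kind. Work on network nonlocality relaxes the independence of hidden sources by bounding density ratios [Šupić et al., 2020, Restivo et al., 2022], rather than by limiting its order.

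Several of our tools are classical. We use additive secret sharing for general access structures [Ito et al., 1987, Benaloh and Leichter, 1990], Bernstein's parity example, and the commuting projections behind the decomposition of Efron and Stein [1981]. Evans [2021] used modular sums to construct dependence in hidden-variable DAGs. Our statements that power cannot exceed level take the form of those in Shah and Peters [2020].

## 3 Problem setting

Let $\mathcal G$ be a DAG on $d$ nodes. The observed nodes are $O_1,\dots,O_n$, with $n\ge2$, numbered so that ancestors come first. The other nodes are hidden. All variables take values in standard Borel spaces, and each observed space contains two marked points, $0$ and $1$.

**Definition 1 (Model and population).** *A model on $\mathcal G$ specifies the hidden state spaces, a measurable mechanism $P(V\mid \mathrm{Pa}(V),\Theta_V)$ for each node $V$, and a joint law of the parameters $\mathbf\Theta=(\Theta_V)_V$ on a standard Borel space. Write $P_{\mathbf\Theta}$ for the resulting distribution of the observed variables. The population of the model is the law of $P_{\mathbf\Theta}$.*

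Each of $K$ environments independently draws a distribution from the population and supplies $N$ i.i.d. observations from it. We write $P^*$ for the law of the data, and $i\neq j$ for two observations from one environment. The population determines $P^*$ for all $K$ and $N$.

A distribution is *compatible* with $\mathcal G$ if it is the observed margin of a distribution that factorizes over $\mathcal G$. A population is compatible if its draws almost surely are. Compatibility is what the graph implies with no assumption on how mechanisms vary.

Our running examples have hidden root nodes $U_1,\dots,U_\ell$, with $\ell\ge1$. In each graph, $Z$ satisfies the criterion after which the graph is named.

| Graph | Observed edges | Children of each hidden node |
|---|---|---|
| Back-door | $Z\to X,\ Z\to Y,\ X\to Y$ | $Z$ and $X$ |
| Front-door | $X\to Z\to Y$ | $X$ and $Y$ |
| Instrumental variable | $Z\to X\to Y$ | $X$ and $Y$ |

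### 3.1 Assumptions for multi-environment data

**Definition 2 (Independence pattern).** *A pattern $\Delta$ is a family of node sets that is closed under taking subsets. A model is $\Delta$-independent if $(\Theta_V)_{V\in A}$ are mutually independent for every $A\in\Delta$. If $\Delta$ consists of all sets of size at most $t$, the model is $t$-wise independent.*

To ensure that our lower bounds do not rest on degenerate examples, we require tests to be valid only on the following models.

**Definition 3 (Regular model).** *A model is regular if all state spaces are finite with at least two points, each $\Theta_V$ is the conditional probability table of $V$, and $\mathbf\Theta$ has a Lebesgue density.*

The unfaithful tables of a DAG form a Lebesgue null set [Meek, 1995]. In a regular model, every mechanism is therefore non-degenerate, and almost every environment is strictly positive and faithful to $\mathcal G$. Regular pairwise independent models thus satisfy Assumptions 1–3 of Karlsson et al. [2023], with faithfulness understood within each environment.

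A test has *level $\alpha$* on a class of models if it rejects with probability at most $\alpha$ under each of them. Its *power* against a population is its rejection probability under that population.

## 4 Testing identification strategies with limited independence

### 4.1 Testing in an arbitrary graph

Let $F_c$ consist of $O_c$ and every hidden node that reaches $O_c$ along a directed path whose other nodes are all hidden. These are the mechanisms that determine how $O_c$ responds to the earlier observed variables.

**Definition 4 (Merging).** *Start with the collection $\{F_1,\dots,F_n\}$. While it has two distinct members whose union is in $\Delta$, replace those two by their intersection. Merging succeeds if the final collection contains the empty set.*

The procedure takes at most $n-1$ steps and $O(n^3)$ membership queries to $\Delta$.

For observation $i$, let $T_i$ be the first index $c$ with $O_c\ne0$. Set $T_i=0$ if there is no such index.

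**Theorem 1.** *Fix $\mathcal G$ and $\Delta$, and merge in any order.*

*(a) If merging succeeds, every $\Delta$-independent model on $\mathcal G$ satisfies*

$$
n^2P^*(T_i\neq0,\ T_j\ne0,\ T_i\neq T_j)+\mathrm{Cov}\big(\mathbf 1\{T_i\ne0\},\mathbf 1\{T_j\ne0\}\big)\le n(n-1)\,P^*(T_i\ne0). \tag{1}
$$

*Moreover, some model on $\mathcal G$ with dependent mechanisms violates (1) by $1/4$.*

*(b) If merging fails, then for every model on $\mathcal G$ there is a $\Delta$-independent model on $\mathcal G$, possibly with different hidden state spaces, that has exactly the same population.*

The proof is in Appendix B. The two conclusions exclude each other, so success does not depend on the order of merging. The violating population in (a) also arises from mutually independent mechanisms when one hidden node is a parent of all observed nodes. Hence (1) can expose a wrong graph.

The front-door graph with one confounder illustrates (b). Encode an environment by a uniform point $q$ on the circle, and draw independent uniform keys $k_X,k_Y$. The mechanism of $Z$ receives $q$, and those of $X$ and $Y$ receive their keys. The confounder carries $(q-k_X,\,q-k_Y)$ together with ordinary noise. Any two of these four parameters are independent. Yet every observed variable can recover $q$, so their behaviour across environments can be coordinated arbitrarily.

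Restricting attention to regular models does not help.

**Corollary 1.** *Suppose the observed variables are finite and merging fails. For any $K$ and $N$, a test with level $\alpha$ on the regular $\Delta$-independent models on $\mathcal G$ has power at most $\alpha$ against every compatible population.*

We can now settle the question for the three strategies.

**Corollary 2.** *In each of the three graphs of Section 3, $t$-wise independence restricts the population if and only if $t\ge\ell+2$. Suppose the observed variables are finite and $t\le\ell+1$. In the back-door and front-door graphs, a test with level $\alpha$ on the regular $t$-wise independent models has power at most $\alpha$ against every population whatsoever. In the instrumental variable graph, the same holds against every compatible population.*

*Proof.* In each graph, one set $F_c$ is a singleton. The other two consist of an observed node and all $\ell$ hidden nodes. Every union of two of these sets has size $\ell+2$, so no merge is possible when $t\le\ell+1$. When $t\ge\ell+2$, merging the singleton with another set gives the empty set.

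It remains to see that every distribution is compatible with the first two graphs. The back-door graph is complete on its observed nodes. In the front-door graph, let $X$ be a copy of $U_1$, so that $Y$ has access to both $X$ and $Z$. Corollary 1 now applies. □

For instruments, only restrictions that hold within each environment remain, such as the inequality of Pearl [1995].

Merging can take several steps. Consider three observed variables with no edges between them and a separate hidden parent for each pair. Four-wise independence permits no merge. Five-wise independence succeeds in two steps.

For pairwise independence, we can describe the entire content of the assumption in every graph.

**Corollary 3.** *A population arises from a pairwise independent model on $\mathcal G$ if and only if it arises from a model on $\mathcal G$ in which the parameters of the observed nodes without hidden parents are pairwise independent.*

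Thus the pairwise independences that involve a hidden node, or a child of one, add nothing observable.

### 4.2 Testing the twin constraints

The hierarchical graph $\mathcal G^*$ has one copy of $\mathcal G$ for each observation in an environment, and a root $\Theta_V$ pointing to all copies of $V$. Reaching the threshold of Corollary 2 does not make all its d-separations valid.

**Theorem 2.** *Let $\mathbf A,\mathbf B,\mathbf C$ be disjoint sets of observed vertices of $\mathcal G^*$, with $\mathbf A$ and $\mathbf B$ nonempty and d-separated by $\mathbf C$. Let $W$ be the set of nodes of $\mathcal G$ with a copy in $\mathbf A\cup\mathbf B\cup\mathbf C$. Let $\mathrm{An}(W)$ consist of $W$ and its ancestors.*

*If $\mathrm{An}(W)\in\Delta$, then $\mathbf A\perp\!\!\!\perp_{P^*}\mathbf B\mid\mathbf C$ in every $\Delta$-independent model. Otherwise, this independence fails in some regular $\Delta$-independent model in which all variables are binary.*

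For $\ell=1$, this gives the following exact requirements.

| Graph | Constraint | In Karlsson et al. [2023] | Least sufficient $t$ |
|---|---|---|---|
| Back-door | $X_i\perp\!\!\!\perp Y_j\mid X_j,Z_i,Z_j$ | Theorem 1 | 4 |
| Front-door | $X_i\perp\!\!\!\perp Z_j\mid X_j$ | Corollary 1 | 3 |
| Front-door | $Z_i\perp\!\!\!\perp Y_j\mid Z_j,X_i,X_j$ | Corollary 1 | 4 |
| Instrument | $Z_i\perp\!\!\!\perp Y_j\mid Z_j$ | Theorem 4 | 4 |
| Instrument | $Z_i\perp\!\!\!\perp X_j\mid Z_j$ | — | 3 |

Under pairwise independence, each published constraint can therefore fail although the strategy is valid.

The last row improves the instrument test. Among the 24 graphs considered by Karlsson et al. [2023], the last two d-separations both fail exactly when $U\to Z$ is present. In that case the path $Z_i\leftarrow U_i\leftarrow\Theta_U\to U_j$ extends to both $X_j$ and $Y_j$. Otherwise $Z$ has no parent in $\mathcal G$, and every path is blocked by $Z_j$ or by a collider. Replacing $Y_j$ by $X_j$ thus targets the same graphs and needs only three-wise independence. By Corollary 2, no lower order suffices for an unrestricted confounder.

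### 4.3 Testing with a bounded confounder

The construction behind Theorem 1(b) uses a confounder that reveals much about its environment. We now limit this.

Let $\ell=1$, and let $\mu$ be the distribution of $U$ averaged over environments. We say that a model has *spread at most $r$* if $P(U\mid\Theta_U)$ has a jointly measurable density $f(u)=f(u;\Theta_U)$ with respect to $\mu$, and

$$
\mathbb E\int f^2\,d\mu\le r .
$$

This holds if $U$ has at most $r$ states. It also holds for a continuous $U$ with $f\le r$.

**Theorem 3.** *Consider the front-door or the instrumental variable graph, with one confounder and binary $X,Y,Z$. Let $r\ge2$ and $D=\binom{N+7}{7}$.*

*(a) Suppose a test has level $\alpha$ on the regular pairwise independent models in which $U$ has at most $r$ states. Its power against every compatible population is at most*

$$
\alpha+\min\left\{\frac{24D^2K}{r},\ \frac{6K^2}{\sqrt r}\right\}.
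$$

*(b) Every pairwise independent model with spread at most $r$ satisfies*

$$
P^*(X_i=1,Z_i=0,X_j=0,Z_j=1)\le\sqrt r\;P^*\big((X_i,Z_i)\ne(0,0)\big)^{3/2}. \tag{2}
$$

*For $\alpha<1/2$, there is a test with $N=2$ and $K=O(r\log(1/\alpha))$ that has level $\alpha$ on all these models. It has power at least $1-\alpha$ against a compatible population that depends on $r$.*

Fix $N\ge2$ and $\alpha<1/2$. The least number of environments at which a level-$\alpha$ test has power $1-\alpha$ against *some* compatible population is then $\Theta(r)$. This holds whether $r$ bounds the number of states or the spread. Even arbitrarily large environments cannot reduce the number below order $r^{1/4}$.

## 5 Discussion

The order of independence is a substantive part of multi-environment falsification. Pairwise independence says nothing observable about the three graphs studied here, unless the confounder is restricted. Nor can it be replaced by a fixed higher order, because the threshold grows with the number of confounders. An analyst must defend the joint independence of several mechanisms, including hidden ones, or limit how much the hidden variables reveal about the environment.

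Our results have three limitations. First, Theorem 1 decides whether a pattern has any consequence, but we describe all its consequences only when there are none or when the pattern is pairwise. Second, patterns do not express independence between blocks of internally dependent mechanisms. Such assumptions can support a twin test, as Karlsson and Krijthe [2023] observed for the mechanisms of observed and hidden covariates. Third, Theorem 3 is sharp in $r$ only for fixed $N$, and its constants are not optimized. For unlimited $N$, we leave a gap between $r^{1/4}$ and $r$.

## A Practical testing of the inequality

Inequality (1) involves three probabilities:

$$
P^*(T_i\ne0),\qquad P^*(T_i\ne0,T_j\ne0),\qquad P^*(T_i\ne0,T_j\ne0,T_i\ne T_j).
$$

Estimate each by its frequency across environments, using one pair of observations per environment. Reject if the estimated left side of (1) exceeds the estimated right side by more than $1/8$.

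If all three errors are below $1/(24n^2)$, the error in this difference is below $1/8$. By Hoeffding's inequality, this fails with probability at most $6\exp(-K/(288n^4))$. So when merging succeeds, $K\ge288n^4\log(6/\alpha)$ gives level $\alpha$, and power at least $1-\alpha$ against the violating population of Theorem 1(a).

## B Proofs

### B.1 Preliminaries

Every probability kernel into a standard Borel space can be realized as a measurable function of its input and an independent uniform variable [Kallenberg, 2002, Lemma 3.22]. We may therefore write each node $V$ as a function of $\mathrm{Pa}(V)$, $\Theta_V$ and a noise $\varepsilon_V$. The noises are i.i.d. uniform on $[0,1]$ and independent of $\mathbf\Theta$. Substituting for hidden parents repeatedly gives

$$
O_c=\varphi_c(O_1,\dots,O_{c-1};\ \Theta_{F_c},\ \varepsilon_{F_c}),\qquad c=1,\dots,n. \tag{3}
$$

The function $\varphi_c$ uses only those observed variables that are parents of nodes in $F_c$.

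**Lemma 1 (Smoothing).** *Consider a $\Delta$-independent model whose state spaces are finite with at least two points. For fixed $K$ and $N$, its data law is a limit in total variation of data laws of regular $\Delta$-independent models with the same state spaces.*

*Proof.* Replace each parameter by the table that it determines, which preserves $\Delta$-independence. Let the $\Xi_V$ be uniformly distributed tables, independent of each other and of $\mathbf\Theta$. For $0<\eta<1$, the tables $(1-\eta)\Theta_V+\eta\,\Xi_V$ are $\Delta$-independent and have a joint density. Each of the $dNK$ sampled variables uses $\Xi_V$ with probability $\eta$. The data law therefore changes by at most $dNK\eta$. □

**Lemma 2 (Sharing).** *Let $q$ be uniform on $\mathbb R/\mathbb Z$ or on $\mathbb Z_m$, and let $\mathcal S$ be a collection of nonempty node sets. Given $q$, draw independently for each $S\in\mathcal S$ a vector of shares $(s_{S,V})_{V\in S}$, uniformly among the vectors with sum $q$. Let $\Theta'_V=(s_{S,V})_{S\ni V}$.*

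*If a node set $A$ contains at most one member of $\mathcal S$, then $(\Theta'_V)_{V\in A}$ are mutually independent. If it contains none, they are also jointly independent of $q$.*

*Proof.* If $S\not\subseteq A$, the shares $(s_{S,V})_{V\in S\cap A}$ are i.i.d. uniform given $q$. All such incomplete vectors are therefore independent of each other, and jointly independent of $q$ and of any complete vector. If $S\subseteq A$, its complete vector is unconditionally i.i.d. uniform, because its sum $q$ is uniform.

So when at most one vector is complete, all shares held in $A$ are i.i.d. uniform. Different nodes hold disjoint sets of shares, which gives the claim. □

### B.2 Proof of Theorem 1

**Part (a).** Let $\pi_c=P_{\mathbf\Theta}(T=c)$ and $h=\sum_{c=1}^n\pi_c$. For a node set $S$, define

$$
e(S)=\mathbb E\big(h-\mathbb E[h\mid\Theta_S]\big)^2 .
$$

This is the least mean squared error in predicting $h$ from $\Theta_S$. Observations are i.i.d. given $\mathbf\Theta$, so $e(\emptyset)=\mathrm{Var}(h)$ is the covariance in (1).

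*Step 1: merging does not increase the total error.* Suppose $S\cup S'\in\Delta$, and put $h'=\mathbb E[h\mid\Theta_{S'}]$. The parameters in $S\cup S'$ are mutually independent, so $\mathbb E[h'\mid\Theta_S]$ is a function of $\Theta_{S\cap S'}$. Moreover,

$$
h-\mathbb E[h'\mid\Theta_S]=\big(h-\mathbb E[h\mid\Theta_S]\big)+\mathbb E[h-h'\mid\Theta_S].
$$

The two terms on the right are orthogonal. The first has mean square $e(S)$, and the second has mean square at most $e(S')$. Hence $e(S\cap S')\le e(S)+e(S')$.

The sum of $e$ over the collection thus never increases. If merging succeeds, then

$$
\mathrm{Var}(h)=e(\emptyset)\le\sum_{c=1}^ne(F_c). \tag{4}
$$

*Step 2: each $F_c$ predicts $h$.* Let $g_c$ be the probability over the noises that $\varphi_c(0,\dots,0;\Theta_{F_c},\varepsilon_{F_c})\ne0$. It is a function of $\Theta_{F_c}$.

This event occurs whenever $T=c$. When it occurs, either an earlier observed variable is nonzero or $O_c$ is, so $T\ne0$. Therefore $\pi_c\le g_c\le h$.

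Use the predictor $\hat h_c=\min\{1,ng_c\}$. If $\hat h_c<h$, then $\hat h_c=ng_c$ and $0<h-\hat h_c\le h-n\pi_c$. Otherwise, $0\le\hat h_c-h\le\min\{1-h,(n-1)h\}$. In both cases,

$$
(h-\hat h_c)^2\le(h-n\pi_c)^2+(n-1)h(1-h).
$$

Summing over $c$ and using $\sum_c\pi_c=h$, we obtain

$$
\sum_c(h-\hat h_c)^2\le n^2\sum_c\pi_c^2-nh^2+n(n-1)h(1-h)=n(n-1)h-n^2\sum_{c\ne c'}\pi_c\pi_{c'} .
$$

Now take expectations. We have $\mathbb Eh=P^*(T_i\ne0)$, and $\mathbb E\sum_{c\ne c'}\pi_c\pi_{c'}$ is the first probability in (1). Since $e(F_c)\le\mathbb E(h-\hat h_c)^2$, inequality (4) gives (1).

*Step 3: a violation.* In half of the environments, let all observed variables be zero. In the other half, let them ignore their parents and be independent, with $O_c\sim\mathrm{Bernoulli}(1/(n-c+1))$. Then $T$ is uniform on $\{1,\dots,n\}$ in the second half. The left side of (1) is $n(n-1)/2+1/4$, and the right side is $n(n-1)/2$.

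**Part (b).** Let $\mathcal S$ be the final collection. Its members are nonempty. Each $F_c$ contains some $S_c\in\mathcal S$, since merging only replaces sets by subsets. No $A\in\Delta$ contains two members of $\mathcal S$, since their union would be in $\Delta$ and merging would continue.

Take any model, written as in (3). Choose a measurable map $\theta$ such that $\theta(q)$ has the law of $\mathbf\Theta$ when $q$ is uniform on $\mathbb R/\mathbb Z$. Let the new parameters $\Theta'_V$ be those of Lemma 2. They are $\Delta$-independent. Define the new mechanisms as follows.

- A hidden node $V$ draws a uniform $\varepsilon_V$. Its value is the list consisting of $\Theta'_V$, $\varepsilon_V$ and the values of its parents.
- An observed node $O_c$ draws its own uniform noise. From its parents and its own parameter, it can read $\Theta'_{F_c}$, $\varepsilon_{F_c}$ and all observed parents of nodes in $F_c$. It recovers $q=\sum_{V\in S_c}s_{S_c,V}$ and outputs $\varphi_c(O_1,\dots,O_{c-1};\theta(q)_{F_c},\varepsilon_{F_c})$.

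Each mechanism uses only its own parameter, its parents in $\mathcal G$ and fresh noise. Given the new parameters, the observed variables satisfy (3) with $\mathbf\Theta=\theta(q)$. Their distribution is $P_{\theta(q)}$, so the population is unchanged. □

### B.3 Proof of Corollary 1

Fix a compatible population, and let $P$ be a draw from it. The data in one environment have law $\mathbb E[P^{\otimes N}]$.

The mean of a bounded finite-dimensional random vector lies in the convex hull of any set that contains the vector almost surely. This law is therefore a finite mixture $\sum_lw_lP_l^{\otimes N}$ of compatible distributions $P_l$. Write each $P_l$ through equations (3) with fixed parameters.

We make two approximations. First, round the weights to multiples of $1/m$. Second, replace the equations by functions that use only the first $J\ge1$ binary digits of each noise. There are finitely many equations, each measurable, with finitely many observed inputs and finitely many values. For large $J$, they can thus all be preserved outside a set of noises of arbitrarily small measure. As $m,J\to\infty$, the data law converges in total variation to the original one.

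Now repeat the construction in Theorem 1(b) on $\mathbb Z_m$. Let $q$ select the component $l$, and let hidden nodes record only $J$ digits of noise. This realizes each approximation by a $\Delta$-independent model with finite state spaces.

By Lemma 1, the original data law is a limit of data laws of regular $\Delta$-independent models. Rejection probabilities are continuous in total variation, so the power is at most $\alpha$. □

### B.4 Proof of Corollary 3

One direction is immediate. For the other, write the given parameters as $\theta(q)$ and apply Lemma 2 to $\mathcal S=\{F_c:|F_c|\ge2\}$.

An observed node $V$ without hidden parents belongs to no member of $\mathcal S$. Give it its original mechanism and the parameter $\theta(q)_V$. Treat all other nodes as in Theorem 1(b), with $S_c=F_c$. The population is unchanged.

Two nodes of the first kind have independent parameters by assumption. A single node of the second kind contains no member of $\mathcal S$, so its parameter is independent of $q$, and hence of any parameter of the first kind. Finally, two distinct members of $\mathcal S$ have a union of size at least three. Lemma 2 therefore makes any two parameters of the second kind independent. □

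### B.5 Proof of Theorem 2

Suppose $\mathrm{An}(W)\in\Delta$. The law of $\mathbf A\cup\mathbf B\cup\mathbf C$ depends only on the parameters in $\mathrm{An}(W)$, which are mutually independent. It is unchanged if we redraw all other parameters independently. The resulting distribution factorizes over $\mathcal G^*$, so d-separation gives the independence.

Suppose instead that $\mathrm{An}(W)\notin\Delta$. We use values $\pm1$ for all variables. Draw signs $(\sigma_V)_{V\in\mathrm{An}(W)}$ uniformly, subject to their product being $1$, and use them as parameters. Nodes outside $\mathrm{An}(W)$ have a fixed mechanism. Every proper subset of the signs is independent, and no member of $\Delta$ contains $\mathrm{An}(W)$. The model is thus $\Delta$-independent.

Let each node in $\mathrm{An}(W)\setminus W$ choose one child in $\mathrm{An}(W)$. These choices partition $\mathrm{An}(W)$ into trees, each directed towards one node of $W$. Each $V\in\mathrm{An}(W)$ outputs $\sigma_V$ times the values of the nodes that chose it. If $V\in W$, this output is further multiplied by a fresh random sign with mean $1/2$.

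The copies of $V\in W$ are then independent noisy readings of $\beta_V$, the product of the signs $\sigma$ in its tree. The vector $(\beta_V)_{V\in W}$ has probability function $2^{-|W|}(1+\prod_V\beta_V)$.

Let $x_V$ be the values of the copies of $V$ in $\mathbf A\cup\mathbf B\cup\mathbf C$. Let $p_V(x_V)>0$ be their probability when $\beta_V$ is uniform. The corresponding posterior mean of $\beta_V$ is

$$
m_V(x_V)=\tanh\Big(\operatorname{artanh}(1/2)\sum_ix_{V,i}\Big).
$$

Summing over $\beta$ gives the joint probability

$$
\prod_{V\in W}p_V(x_V)\cdot\Big(1+\prod_{V\in W}m_V(x_V)\Big).
$$

Choose one vertex in $\mathbf A$ and one in $\mathbf B$. They are copies of different nodes, since otherwise their common parameter would d-connect them. Let their values $a,b$ vary, and fix all other values at $+1$. Up to positive row and column factors, the resulting $2\times2$ table has entries $1+\gamma\,m(a)m'(b)$. Here $\gamma>0$, and $m,m'$ are strictly increasing. Its determinant is

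$$
\gamma\,\big(m(1)-m(-1)\big)\big(m'(1)-m'(-1)\big)\ne0 .
$$

Conditional independence would force this table to have rank at most one, so it fails. The determinant remains nonzero under small perturbations, and Lemma 1 gives a regular example. □

### B.6 Proof of Theorem 3

**Part (a).** We first show how to realize a finite mixture with a small confounder.

*Construction.* Let $m$ be odd. Consider a population on $L$ compatible distributions $P_1,\dots,P_L$, with weights that are multiples of $1/m$. We realize it by a pairwise independent model in which $U$ has $16Lm$ states.

In either graph, $X$ and $Y$ each have at most one observed parent. Their noises and the confounder therefore select one of at most $16$ pairs of response functions [Balke and Pearl, 1997]. Each $P_l$ is generated by a distribution on these pairs, together with a mechanism for $Z$.

Represent each distribution on pairs by a partition of $[0,1]$ into at most $16$ intervals. The common refinement of the $L$ partitions has at most $16L$ cells. Let $R$ be the cell containing a uniform point. For every $l$, it determines a pair of response functions with the distribution required by $P_l$.

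Choose a map $l:\mathbb Z_m\to\{1,\dots,L\}$ that gives the desired weights. For independent uniform $q,s\in\mathbb Z_m$, set

$$
\Theta_U=s,\qquad\Theta_Z=q,\qquad\Theta_X=q+s,\qquad\Theta_Y=q-s .
$$

Any two of these linear forms have determinant $\pm1$ or $\pm2$, which is invertible modulo $m$. The parameters are thus pairwise independent.

Let $U=(s,R)$, adding unused states if necessary. Both $X$ and $Y$ recover $q$ from $U$ and their own parameter. They apply the response functions determined by $l(q)$ and $R$. The node $Z$ uses the mechanism of $P_{l(q)}$. The observed distribution is then $P_{l(q)}$, as required. If $16Lm\le r$, Lemma 1 shows that the test has power at most $\alpha$ against this population.

*First bound.* We may assume $r\ge16D$, since the bound is otherwise trivial. Exchangeable laws of $N$ binary triples form a simplex with $D$ vertices. As in Section B.3, and by Carathéodory's theorem, the data law of one environment is a mixture of at most $D$ laws $P_l^{\otimes N}$ with $P_l$ compatible.

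Let $m$ be the largest odd integer not exceeding $r/(16D)$, so that $m\ge r/(48D)$. Round the weights to multiples of $1/m$, keeping their sum and changing each by less than $1/m$. This changes the law of one environment by at most $D/(2m)\le24D^2/r$ in total variation. The construction applies to the rounded population, and summing over $K$ environments gives the first bound.

*Second bound.* We may assume $r\ge16$. Let $m$ be the largest odd integer not exceeding $\sqrt r/4$, so that $m\ge\sqrt r/12$. Draw $P_1,\dots,P_m$ independently from the given population and weight them equally. The construction applies with $L=m$, so the test has power at most $\alpha$ for almost every such draw.

Average over the draw. The $K$ environments select distinct indices with probability at least $1-K^2/(2m)$. Conditionally on this event, their distributions are i.i.d. from the given population. The power against that population is therefore at most $\alpha+K^2/(2m)\le\alpha+6K^2/\sqrt r$.

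**Part (b).** In the front-door graph, put

$$
w=P(Z=1\mid X=0,\Theta_Z),\qquad g(u)=P(X=1\mid U=u,\Theta_X).
$$

In the instrumental variable graph, put

$$
w=P(Z=1\mid\Theta_Z),\qquad g(u)=P(X=1\mid U=u,Z=0,\Theta_X).
$$

Let $M=\int fg\,d\mu$. In both graphs,

$$
P_{\mathbf\Theta}(X=1,Z=0)\le M,\quad P_{\mathbf\Theta}(X=0,Z=1)\le w,\quad P_{\mathbf\Theta}(X=0,Z=0)=(1-M)(1-w).
$$

Write $a$ and $b$ for the probabilities on the left and right of (2). It follows that $a\le\mathbb E[wM]$, $\mathbb Ew\le b$ and $\mathbb EM\le b$.

Since $\Theta_U\perp\!\!\!\perp\Theta_X$ and $\mathbb Ef=1$ almost everywhere, we have $\mathbb EM=\mathbb E\int g\,d\mu\ge\mathbb E\int g^2d\mu$. Now apply Cauchy–Schwarz, followed by $\Theta_Z\perp\!\!\!\perp\Theta_U$ and $\Theta_Z\perp\!\!\!\perp\Theta_X$:

$$
\mathbb E[wM]\le\Big(\mathbb E\int wf^2d\mu\Big)^{1/2}\Big(\mathbb E\int wg^2d\mu\Big)^{1/2}\le\mathbb Ew\,\sqrt{r\,\mathbb EM}\le\sqrt r\,b^{3/2}.
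$$

This proves (2).

For the test, set $p=2^{-18}/r$. Let $\hat a$ and $\hat b$ be the frequencies of the two events across environments, using one pair of observations from each. Reject when $\hat a\ge p/32$ and $\hat b\le2p$. We use the standard multiplicative Chernoff bounds.

Under a null model with $b\ge4p$, the probability that $\hat b\le2p$ is at most $e^{-Kp/2}$. Under a null model with $b<4p$, inequality (2) gives $a\le8p\sqrt{rp}=p/64$. The probability that $\hat a\ge p/32$ is then at most $e^{-Kp/192}$.

For the alternative, let an environment have the uniform distribution on $\{0,1\}^3$ with probability $p$, and be identically zero otherwise. This population is compatible with both graphs. It has $a=p/16$ and $b=3p/4$, so the test fails to reject with probability at most $e^{-Kp/128}+e^{-Kp/3}$.

Taking $K\ge192\log(2/\alpha)/p$ bounds both errors by $\alpha$. □
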